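# An Onsager Threshold for the Gradient Penalty in Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (WDRO) is often carried out by adding a gradient penalty to the risk. For losses with a $k$-Hölder gradient, Kwon et al. (2020) bounded the error of this substitution by $\alpha^{1+k}$, where $\alpha$ is the radius of the Wasserstein ball. A point mass attains this rate. We ask what the error is when the data have a density. For the Euclidean 2-Wasserstein metric and a density of bounded variation, we prove that the exact exponent is $\min\{2,(1+k)/(1-k)\}$. The transition occurs at $k=1/3$, Onsager's exponent from turbulence. Above it, the worst-case risk has a second-order expansion even if the loss is nowhere twice differentiable. At it, an explicit loss has error of order $\alpha^2\log(1/\alpha)$. We find the exact exponent for every Wasserstein order in $(1,\infty)$ and every $\ell_a$-norm. We also derive sharper excess worst-case risk bounds, with or without local perturbations of the data.

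## 1 Introduction

A learner who chooses a loss $h$ from a class $\mathcal H$ usually aims at a small risk $\mathbb Ph=\int h\,d\mathbb P$, where $\mathbb P$ is a distribution on a sample space $\mathcal Z\subseteq\mathbb R^d$. To guard against errors in $\mathbb P$, WDRO minimizes the local worst-case risk
$$R^{\rm worst}_\alpha(\mathbb P,h)=\sup\{\mathbb Qh:\ \mathbb Q\in\mathcal P(\mathcal Z),\ \mathcal W_p(\mathbb Q,\mathbb P)\le\alpha\}.$$
This supremum is rarely computable. Gao et al. (2017) and Kwon et al. (2020) replace it by
$$R^{\rm grad}_\alpha(\mathbb P,h)=\mathbb Ph+\alpha\,G(\mathbb P,h),\qquad G(\mathbb P,h)=\big(\mathbb P\|\nabla h\|_*^q\big)^{1/q},\qquad q=\frac p{p-1}.$$
The cost of the replacement is
$$\Delta_\alpha(\mathbb P,h)=R^{\rm worst}_\alpha(\mathbb P,h)-R^{\rm grad}_\alpha(\mathbb P,h).$$

When $\nabla h$ is $k$-Hölder, Kwon et al. estimate $\Delta_\alpha$ by $\alpha^{1+k}$, and this term enters their risk bounds. It is the size of the Taylor remainder at one data point, and it is attained by $\mathbb P=\delta_0$ and $h(z)=z+|z|^{1+k}$. The risk, however, averages over many points. How much do their remainders cancel?

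We show that they cancel to the point that one third of a derivative of $\nabla h$ does the work of a full derivative. Section 3 bounds $\Delta_\alpha$ for an arbitrary distribution (Theorem 1) and for samples (Theorem 2). It then identifies the second-order term (Theorem 3), proves matching lower bounds (Theorem 4), and bounds the excess worst-case risk (Theorem 5). Section 4 treats perturbed data. Table 1 compares the results with earlier ones, and the proofs are in the Appendix.

**Table 1.** Error of the gradient penalty for $p=2$ and the Euclidean norm. The last three rows assume a density of bounded variation, and their rates are attained when $d\ge2$.

| | Gradient of the loss | Error | Second-order expansion |
|---|---|---|---|
| Kwon et al. (2020) | $k$-Hölder | $\alpha^{1+k}$ | not studied |
| Gao et al. (2024) | piecewise Lipschitz | $\alpha^2$ | not studied |
| Sauldubois (2026) | $C^1$ | $\alpha^2$ | holds |
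| This paper | $k$-Hölder, $k>1/3$ | $\alpha^2$ | holds |
| This paper | $1/3$-Hölder | $\alpha^2\log(1/\alpha)$ | can fail |
| This paper | $k$-Hölder, $k<1/3$ | $\alpha^{(1+k)/(1-k)}$ | can fail |

### 1.1 Related works

Bartl et al. (2021) established the first-order expansion of the worst-case risk under weak assumptions. Gao et al. (2024) obtained a remainder of order $\alpha^{2\wedge p}$ for piecewise smooth losses when little mass lies near the kinks. Sauldubois (2026) derived expansions of higher order from correspondingly many derivatives. The second-order results in these works rely on control of second derivatives. For a gradient that is only Hölder, we know of no earlier exponent better than $1+k$.

On the statistical side, Lee and Raginsky (2018) and Kwon et al. (2020) bound the excess worst-case risk through uniform-norm entropy. Gao (2023) treats the complexity of the gradient norms as a separate quantity.

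Several of our ideas come from fluid mechanics. Onsager (1949) predicted that Euler flows with Hölder exponent above $1/3$ conserve energy. Constantin, E and Titi (1994) proved this with a commutator estimate, a version of which we use. Isett (2013, Theorem 1.5) showed that the energy of a $k$-Hölder flow is $2k/(1-k)$-Hölder in time for $k<1/3$, which parallels our exponent. Our critical example follows the lacunary constructions of Eyink (1994) and Cheskidov et al. (2008). Estimating a Jacobian by integrating over the smoothing scale is also a known device (Brezis and Nguyen, 2011). The results for Euler flows do not apply to our problem, whose flow is compressible and can become discontinuous immediately.

### 1.2 Notation

Throughout, $\mathcal Z$ is open and bounded, $p\in(1,\infty)$, $k\in(0,1)$ and $\alpha\in(0,1/2]$. The set of Borel probability measures on $\mathcal Z$ is $\mathcal P(\mathcal Z)$. The $p$-Wasserstein metric $\mathcal W_p$ is built on a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $e_1,\dots,e_d$ for the standard basis. The symbol $\|\cdot\|_1$ denotes the $L^1$ or total variation norm. The empirical distribution of an i.i.d. sample $Z_1,\dots,Z_n$ from $\mathbb P$ is $\mathbb P_n$.

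Constants $C$ may change from line to line. In the upper bounds they depend only on $d$, the norm, $p$, $k$, and the parameters $\theta,L,C_{\rm H},C_\nabla,B$ introduced below.

## 2 Preliminaries

Fix $L,C_{\rm H},C_\nabla>0$. Let $\mathcal G_k(\mathbb P)$ be the set of differentiable $h:\mathbb R^d\to\mathbb R$ with
$$\|\nabla h\|_*\le L,\qquad \|\nabla h(z)-\nabla h(z')\|_*\le C_{\rm H}\|z-z'\|^k,\qquad \mathbb P\|\nabla h\|_*\ge C_\nabla .$$
These are the conditions of Kwon et al. Their losses are defined on the convex hull of $\mathcal Z$, and Whitney's theorem extends them to $\mathbb R^d$ with larger constants.

Put $F(\xi)=\|\xi\|_*^q/q$, whose convex conjugate is $F^*(v)=\|v\|^p/p$. For $S\subseteq\mathbb R^d$ and $t>0$, define the Hopf–Lax operator
$$Q_t^Sh(x)=\sup_{y\in S}\Big\{h(y)-tF^*\Big(\frac{y-x}t\Big)\Big\},\qquad Q_t=Q_t^{\mathbb R^d}.$$
For $\mathbb P\in\mathcal P(\mathcal Z)$ and $h$ bounded and continuous on $\mathcal Z$, strong duality (Blanchet and Murthy, 2019, Theorem 1) states that
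$$R_\alpha^{\rm worst}(\mathbb P,h)=\inf_{t>0}\Big\{\frac{\alpha^p}{pt^{p-1}}+\mathbb PQ_t^{\mathcal Z}h\Big\}.\tag{1}$$
Here the Lagrange multiplier is written as $1/(pt^{p-1})$.

**Definition 1 (Smoothness of the geometry).** The pair $(\|\cdot\|,p)$ has *smoothness* $\theta\in[0,1]$ if, for $\xi,w$ in any bounded set,
$$F(\xi+w)+F(\xi-w)-2F(\xi)\le C|w|^{1+\theta}.$$
The value $\theta$ is *exact* if there are $\xi_0,w$ and $c>0$ such that $F(\xi_0+sw)+F(\xi_0-sw)-2F(\xi_0)\ge c|s|^{1+\theta}$ for all small $|s|$.

Every pair has smoothness $0$. The Euclidean norm with $p\le2$ has exact smoothness $1$.

**Definition 2 (Regular distribution).** Let
$$\omega_{\mathbb P}(r)=\sup_{|y|\le r}\|\mathbb P(\cdot+y)-\mathbb P\|_1,\qquad \pi_{\mathbb P}(r)=\mathbb P\{z:\operatorname{dist}(z,\mathcal Z^c)\le r\}.$$
We call $\mathbb P$ *regular* if $\omega_{\mathbb P}(r)\le Br$ for all $r>0$.

A distribution is regular when its density, extended by zero, has bounded variation. An example is the uniform distribution on a bounded convex domain.

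## 3 Sharp approximation and risk consistency

Fix a smoothness $\theta$ of the geometry and define
$$k_c=\frac1{1+2\theta},\qquad \gamma=\min\Big\{2,\frac{1+k}{1-k\theta}\Big\},\qquad \Psi(\alpha)=\begin{cases}\alpha^\gamma,&k\ne k_c,\\ \alpha^2\log(1/\alpha),&k=k_c.\end{cases}$$
Then $\gamma=2$ exactly when $k\ge k_c$, and $\gamma>1+k$ whenever $\theta>0$.

### 3.1 Approximation to the local worst-case risk

**Theorem 1 (Approximation error).** For every $\mathbb P\in\mathcal P(\mathcal Z)$ and $h\in\mathcal G_k(\mathbb P)$,
$$|\Delta_\alpha(\mathbb P,h)|\le C\Big\{\Psi(\alpha)+\Omega_{\mathbb P}(\alpha)+\alpha\big(\omega_{\mathbb P}(\alpha)\wedge\pi_{\mathbb P}(C\alpha)\big)\Big\},$$
where
$$\Omega_{\mathbb P}(\alpha)=\alpha^2\int_0^1r^{k-1}\,\frac{\omega_{\mathbb P}(r\vee\alpha)}{r\vee\alpha}\,dr .$$
In particular, if $\mathbb P$ is regular, then
$$\sup_{h\in\mathcal G_k(\mathbb P)}|\Delta_\alpha(\mathbb P,h)|\le C\,\Psi(\alpha).$$

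**Remark 1.** Suppose $\mathbb P$ has compact support in $\mathcal Z$, so that the last term vanishes for small $\alpha$. The trivial bound $\omega_{\mathbb P}\le2$ recovers the rate $\alpha^{1+k}$, without the condition $p>1+k$ of Kwon et al. If $\omega_{\mathbb P}(r)\le Br^s$, the exponent is $\min\{\gamma,1+k+s\}$, with a logarithm in the borderline cases.

**Remark 2.** A boundary term is necessary, and Theorem 1 of Kwon et al. also needs a condition that controls it. Take $\mathcal Z=(0,1)$, $h(z)=z$ and $p=2$. A feasible displacement $V$ of $Z\sim\mathbb P_n$ satisfies $V\le1-Z$ and $\mathbb E(\alpha-V)^2\le2\alpha(\alpha-\mathbb EV)$. Hence
$$\Delta_\alpha(\mathbb P_n,h)\le-\tfrac\alpha8\,\mathbb P_n\{1-z\le\alpha/2\}.$$
If $\mathbb P\{1-z\le r\}=r^s$ with $0<s<k$, and $n\alpha^s\to\infty$, the right side has order $\alpha^{1+s}\gg\alpha^{1+k}$.

**Remark 3.** For $p=2$ and the Euclidean norm, $-\nabla Q_th$ solves Burgers' equation, and
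$$\mathbb P\Big(Q_th-h-\frac t2|\nabla h|^2\Big)=\frac12\int_0^t\big(\mathbb P|\nabla Q_\tau h|^2-\mathbb P|\nabla h|^2\big)\,d\tau .$$
By (1), using the gradient penalty amounts to treating the kinetic energy of this flow as constant. This explains why Onsager's exponent appears.

The cancellation survives sampling.

**Theorem 2 (Approximation error for a sample).** Let $\mathbb P$ be regular with $\pi_{\mathbb P}(r)\le Br$. Let $h\in\mathcal G_k(\mathbb P)$ and $\alpha_n\to0$. Then
$$|\Delta_{\alpha_n}(\mathbb P_n,h)|=O_p\big(\Psi(\alpha_n)+\alpha_n^{1+k}n^{-1/2}\big).$$

The second term is negligible whenever $\alpha_n\ge n^{-1/2}$.

### 3.2 The second-order term and lower bounds

Let $\kappa$ be a smooth even probability density supported in the Euclidean unit ball, and let $\kappa_r=r^{-d}\kappa(\cdot/r)$. Put
$$h_r=h*\kappa_r,\qquad F_r=F*\kappa_{r^k},\qquad b_r=\nabla F_r\circ\nabla h_r .$$

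**Theorem 3 (Second-order expansion).** Let $\mathbb P$ be regular with compact support in $\mathcal Z$, and write $G=G(\mathbb P,h)$.

(a) If $k>k_c$ and $h\in\mathcal G_k(\mathbb P)$, then $\Phi(h)=\lim_{r\to0}\mathbb P(b_r^\top D^2h_r\,b_r)$ exists and is finite, and
$$R^{\rm worst}_\alpha(\mathbb P,h)=\mathbb Ph+\alpha G+\frac{\alpha^2\,\Phi(h)}{2G^{2q-2}}+o(\alpha^2).$$

(b) Let $p=2$, $d\ge2$, and let the norm be Euclidean. The loss
$$h(z)=5z_1+\sum_{j\ge1}4^{-4j/3}\big\{\cos(4^jz_1)+\cos(4^jz_2)+\cos(4^j(z_1+z_2))\big\}$$
has a bounded $1/3$-Hölder gradient with $|\nabla h|\ge1$, and
$$\Delta_\alpha(\mathbb P,h)=\Big(\frac3{8G^2}+o(1)\Big)\,\alpha^2\log_4(1/\alpha).$$

The next theorem shows that $\gamma$ is optimal for each such distribution. It also shows that the error can reverse the ranking of two losses.

**Theorem 4 (Lower bound).** Let $\theta$ be exact, and let $\mathbb P$ be regular with compact support in $\mathcal Z$. There are $L,C_{\rm H},C_\nabla,c>0$ such that, for every small $\alpha$, some $h_0,h_1\in\mathcal G_k(\mathbb P)$ satisfy
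$$R_\alpha^{\rm grad}(\mathbb P,h_0)\le R_\alpha^{\rm grad}(\mathbb P,h_1)-c\alpha^\gamma,\qquad R_\alpha^{\rm worst}(\mathbb P,h_0)\ge R_\alpha^{\rm worst}(\mathbb P,h_1)+c\alpha^\gamma .$$
In particular, $\sup_{h\in\mathcal G_k(\mathbb P)}|\Delta_\alpha(\mathbb P,h)|\ge c\alpha^\gamma$.

Rescaling the losses gives any prescribed $L$ and $C_{\rm H}$. The exponent for rough densities in Remark 1 is also attained.

**Proposition 1.** Let $p=2$, let the norm be Euclidean, and let $s>0$ satisfy $1+k+s<\gamma$. For suitable fixed constants and every small $\alpha$, there is a distribution $\mathbb P$ on a fixed compact subset of $\mathcal Z$ with $\omega_{\mathbb P}(r)\le Br^s$, and an $h\in\mathcal G_k(\mathbb P)$, such that $\Delta_\alpha(\mathbb P,h)\le-c\alpha^{1+k+s}$.

### 3.3 Risk consistency of the penalized estimator

Let $\hat h$ be a measurable minimizer of $R_\alpha^{\rm grad}(\mathbb P_n,\cdot)$ over $\mathcal H$. With independent random signs $\epsilon_i$, define
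$$\mathcal E_\alpha^{\rm worst}(g)=R_\alpha^{\rm worst}(\mathbb P,g)-\inf_{h\in\mathcal H}R_\alpha^{\rm worst}(\mathbb P,h),\qquad \mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\epsilon_ih(Z_i)\Big|.$$

**Theorem 5 (Excess worst-case risk bound).** Let $\mathbb P$ be regular, and let $\mathcal H\subseteq\mathcal G_k(\mathbb P)$ be uniformly bounded on $\mathcal Z$. Then
$$\mathbb E\,\mathcal E_\alpha^{\rm worst}(\hat h)\le C\big\{\mathfrak R_n(\mathcal H)+\alpha\,\mathfrak R_n(\mathcal H)^{k/(1+k)}+\Psi(\alpha)\big\}.$$

Theorem 2 of Kwon et al. gives the order $n^{-1/2}(\mathfrak C(\mathcal H)\vee\alpha^{1-p})\vee\alpha^{1+k}\log n$, where $\mathfrak C$ is the uniform-norm entropy integral. Young's inequality bounds our middle term by $\mathfrak R_n(\mathcal H)+\alpha^{1+k}$. By Dudley's bound, Theorem 5 is therefore never worse in order for regular data. It needs no entropy condition and has no term that grows as $\alpha\to0$. Theorem 4 with $\mathcal H=\{h_0,h_1\}$ and $n\to\infty$ shows that its exponent $\gamma$ is optimal for this estimator.

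### 3.4 Example bounds

**Corollary 1.** Let $d\ge2$, let $\|\cdot\|$ be the $\ell_a$-norm, and let $\mathbb P$ be as in Theorem 4. The exact exponent of the approximation error is as follows, with $M=\max\{2,p,a\}$.

| Geometry | $\theta$ | $k_c$ | $\gamma$ |
|---|---|---|---|
| $1<a\le2$ and $p\le2$ | $1$ | $1/3$ | $2\wedge\frac{1+k}{1-k}$ |
| $1<a<\infty$ | $\frac1{M-1}$ | $\frac{M-1}{M+1}$ | $2\wedge\frac{(1+k)(M-1)}{M-1-k}$ |
| $a\in\{1,\infty\}$ | $0$ | $1$ | $1+k$ |

For instance, take the Euclidean norm, $p=2$, $k=1/2$, $\mathfrak R_n(\mathcal H)=O(n^{-1/2})$ and $\alpha=n^{-1/d}$ with $d\ge6$. Theorem 5 gives $O(n^{-2/d})$, while the earlier bound is $O(n^{-3/(2d)}\log n)$.

## 4 WDRO with locally perturbed data

Following Kwon et al., let $\mathbb P_n'$ be the empirical distribution of points $Z_i'$ with $\|Z_i'-Z_i\|\le\beta$. This covers adversarial perturbations and Mixup (Zhang et al., 2018) with weights near one.

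**Theorem 6 (Excess worst-case risk bound for perturbed data).** Under the assumptions of Theorem 5, a minimizer of $R_\alpha^{\rm grad}(\mathbb P_n',\cdot)$ over $\mathcal H$ satisfies the same bound with the additional term $C(\beta+\alpha\beta^k)$.

Random perturbation can also supply the density that Theorem 1 uses.

**Corollary 2.** Let $U$ have a density of bounded variation, with $|U|\le1$. Consider any dataset whose points are at distance at least $1$ from $\mathcal Z^c$. Let $\bar{\mathbb P}_n$ be the law of a uniformly chosen data point plus independent noise $\beta U$. For $\alpha\le\beta\le1/2$ and $h\in\mathcal G_k(\bar{\mathbb P}_n)$,
$$|\Delta_\alpha(\bar{\mathbb P}_n,h)|\le C\big\{\Psi(\alpha)+\alpha^{1+k}(\alpha/\beta)^{1-k}\big\},$$
where $C$ also depends on the law of $U$.

When $\theta>0$, noise much larger than the radius thus improves on the rate $\alpha^{1+k}$ for every dataset. The Wasserstein ball here is centered at the augmented distribution.

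## 5 Conclusion

For data with a density of bounded variation, the gradient penalty approximates the worst-case risk with exact exponent $\min\{2,(1+k)/(1-k\theta)\}$. Second-order accuracy begins at $k=1/(1+2\theta)$, which is $1/3$ in the standard geometry.

Two points remain open. Our constants grow with the dimension, and we have not determined their best dependence on it. We have also proved that the critical logarithm is necessary only for $p=2$, the Euclidean norm and $d\ge2$.

## References

- Bartl, D., Drapeau, S., Obłój, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A* 477.
- Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44.
- Brezis, H. and Nguyen, H.-M. (2011). The Jacobian determinant revisited. *Invent. Math.* 185.
- Cheskidov, A., Constantin, P., Friedlander, S. and Shvydkoy, R. (2008). Energy conservation and Onsager's conjecture for the Euler equations. *Nonlinearity* 21.
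- Constantin, P., E, W. and Titi, E. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165.
- Eyink, G. (1994). Energy dissipation without viscosity in ideal hydrodynamics I. *Physica D* 78.
- Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.* 71.
- Gao, R., Chen, X. and Kleywegt, A. (2017, 2024). Wasserstein distributionally robust optimization and variation regularization. arXiv:1712.06050 (2017 version under an earlier title); *Oper. Res.* 72.
- Isett, P. (2013). Regularity in time along the coarse scale flow for the incompressible Euler equations. arXiv:1307.0565.
- Kwon, Y., Kim, W., Won, J.-H. and Paik, M. C. (2020). Principled learning method for Wasserstein distributionally robust optimization with local perturbations. *ICML*.
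- Lee, J. and Raginsky, M. (2018). Minimax statistical learning with Wasserstein distances. *NeurIPS*.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Onsager, L. (1949). Statistical hydrodynamics. *Nuovo Cimento* 6, Supplement.
- Sauldubois, N. (2026). Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345.
- Zhang, H., Cissé, M., Dauphin, Y. and Lopez-Paz, D. (2018). mixup: Beyond empirical risk minimization. *ICLR*.

## Appendix A: Proofs

We drop the subscript $\mathbb P$ from $\omega$ and $\Omega$. Theorem 5 is the case $\beta=0$ of Theorem 6.

### A.1 Reduction to the Hopf–Lax operator

Define
$$E_t=Q_th-h-tF(\nabla h),\qquad J_t=Q_th-Q_t^{\mathcal Z}h .$$
Since $h$ is Lipschitz, $Q_th(x)$ is attained, and every maximizer $y$ has $|y-x|\le Ct$. On $\mathcal Z$ we have $h\le Q_t^{\mathcal Z}h\le Q_th\le h+Ct$. Hence
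$$0\le J_t(x)\le Ct\,\mathbf 1\{\operatorname{dist}(x,\mathcal Z^c)\le Ct\},\qquad x\in\mathcal Z.\tag{2}$$

**Lemma 1.** Let $G=G(\mathbb P,h)>0$, $s_0=G^{1-q}$ and $\eta(t)=\mathbb P(E_t-J_t)$.

(i) $\Delta_\alpha\le\eta(s_0\alpha)$ and $|\Delta_\alpha|\le\sup_{0<t\le qs_0\alpha}|\eta(t)|$.

(ii) If $\eta(t)=(A+o(1))\,t^2\log^j(1/t)$ with $j\in\{0,1\}$, then $\Delta_\alpha=(As_0^2+o(1))\,\alpha^2\log^j(1/\alpha)$.

*Proof.* Setting $t=s\alpha$ in (1) gives
$$\Delta_\alpha=\inf_{s>0}\{\alpha\chi(s)+\eta(s\alpha)\},\qquad \chi(s)=\frac{s^{1-p}}p+\frac{sG^q}q-G .$$
The function $\chi$ is nonnegative and vanishes only at $s_0$. The quantity $tG^q/q+\eta(t)=\mathbb P(Q_t^{\mathcal Z}h-h)$ is nondecreasing in $t$. So for $N\ge1$ and $s\ge Nqs_0$, the expression in braces is at least $(N-1)\alpha G+\eta(Nqs_0\alpha)$.

Taking $s=s_0$ for the upper bound and $N=1$ for the lower bound proves (i). In (ii) we have $\eta(t)=o(t)$. Taking $N=2$ then shows that, for small $\alpha$, the infimum can be restricted to any fixed neighborhood of $s_0$. Shrinking the neighborhood proves (ii). ∎

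### A.2 Estimates at one scale

**Smoothing.** For $0<r\le1$, put
$$\phi_r=\partial_rh_r,\qquad\psi_r=(\partial_rF_r)\circ\nabla h_r,\qquad\rho_r=\mathbb P*\kappa_r .$$
For $g\in\partial F(\xi)$, convexity and Definition 1 give, on bounded sets,
$$0\le F(\xi+w)-F(\xi)-g\cdot w\le C|w|^{1+\theta}.\tag{3}$$
Convolution with $\kappa_r$ reproduces affine functions. Therefore $D^2\kappa_r$, $\partial_r\kappa_r$ and their derivatives annihilate them. Subtracting the affine approximation of $h$ yields
$$|h-h_r|\le Cr^{1+k},\qquad|D^2h_r|\le Cr^{k-1},\qquad|D^j\phi_r|\le Cr^{k-j}\quad(j=0,1,2).$$
By Jensen's inequality, $F_r\ge F$ everywhere. On bounded sets, (3) similarly yields
$$F_r-F\le Cr^{k(1+\theta)},\quad|D^2F_r|\le Cr^{k(\theta-1)},\quad|\partial_rF_r|\le Cr^{k(1+\theta)-1},\quad|\nabla\partial_rF_r|\le Cr^{k\theta-1}.$$
Consequently, for a constant $C_0\ge1$,
$$|b_r|\le C,\qquad|Db_r|\le\Lambda_r:=C_0r^{k\theta-1},\qquad|\psi_r|\le Cr^k\Lambda_r,\qquad|\nabla\psi_r|\le Cr^{k-2}.$$
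Since derivatives of $\kappa_r$ integrate to zero, we also have
$$\|\mathbb P-\rho_r\|_1\le\omega(r),\qquad\|D^j\rho_r\|_1\le C\omega(r)r^{-j}\quad(j=1,2).\tag{4}$$

**Characteristics.** Let $t\le t_*:=1/(2C_0)$, and define the scale $\lambda$ by $t\Lambda_\lambda=1/2$. Then
$$\lambda=(2C_0t)^{1/(1-k\theta)}\le1\wedge Ct,\qquad t\lambda^{k(1+\theta)}\le\lambda^{1+k}.$$
Fix $r\in[\lambda,1]$. For $\tau\in[0,t]$, the map $\tau b_r$ is $1/2$-Lipschitz. So $S_\tau(y)=y-\tau b_r(y)$ is a diffeomorphism of $\mathbb R^d$ with Jacobian in $[2^{-d},2^d]$. Differentiating in $\tau$ and changing variables gives, for $t\le m\le1$,
$$\|\rho_m\circ S_\tau-\mathbb P\|_1\le Ct\|\nabla\rho_m\|_1+\omega(m)\le C\omega(m).\tag{5}$$

Let $T=S_t^{-1}$, so that $T(x)=x+tb_r(T(x))$. Define
$$u_{t,r}(x)=h_r(y)+tF_r(\xi)-\xi\cdot(y-x)\quad\text{at }y=T(x),\ \xi=\nabla h_r(y),$$
and let $E_{t,r}=u_{t,r}-h_r-tF_r(\nabla h_r)$. The expression defining $u_{t,r}$ is stationary in $(y,\xi)$ at this point. Hence
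$$\partial_tE_{t,r}=F_r(\nabla h_r\circ T)-F_r(\nabla h_r),\tag{6}$$
$$\partial_rE_{t,r}=\phi_r\circ T-\phi_r-t\,b_r\cdot\nabla\phi_r+t(\psi_r\circ T-\psi_r).\tag{7}$$
Integrating (6) from $E_{0,r}=0$ shows that $|E_{t,1}|\le Ct^2$. It also shows that, for fixed $r$ and uniformly in $x$,
$$E_{t,r}=\tfrac12t^2\,b_r^\top D^2h_r\,b_r+O(t^3).\tag{8}$$

**Lemma 2.** For $r\in[\lambda,1]$ and $m=r\vee t$,
$$|\mathbb P\,\partial_rE_{t,r}|\le Ct^2\Big\{r^{k/k_c-2}+r^{k-1}\frac{\omega(m)}m\Big\}.$$

*Proof.* [Step 1] We first replace $\mathbb P$ by $\rho_m$. Note that $|T(x)-x|\le Ct$ and $\Lambda_r\le C/r$.

If $r\le t$, then (7) gives $|\partial_rE_{t,r}|\le Ctr^{k-1}$. If $r\ge t$, we use $|T(x)-x-tb_r(x)|\le Ct^2/r$ and Taylor's formula in (7) to get $|\partial_rE_{t,r}|\le Ct^2r^{k-2}$. In both cases the bound equals $Ct^2r^{k-1}/m$. By (4), the replacement costs at most $Ct^2r^{k-1}\omega(m)/m$.

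[Step 2] Let $\sigma_\tau=(\rho_m\circ S_\tau)\det(I-\tau Db_r)$, and let dots denote derivatives in $\tau$. Then $\sigma_t$ is the density of the image of $\rho_m$ under $T$. Also $\sigma_0=\rho_m$ and $\dot\sigma_0=-\operatorname{div}(\rho_mb_r)$. Changing variables and integrating by parts in (7), we obtain
$$\int\rho_m\,\partial_rE_{t,r}=\int\phi_r\,(\sigma_t-\sigma_0-t\dot\sigma_0)+t\int\psi_r\,(\sigma_t-\sigma_0).\tag{9}$$
As $\tau\Lambda_r\le1/2$, the $j$-th derivative in $\tau$ of the determinant is at most $C\Lambda_r^j$ in absolute value. With (4) and the Jacobian bounds, this gives
$$\|\dot\sigma_\tau\|_1\le C\Big(\frac{\omega(m)}m+\Lambda_r\Big),\qquad\|\ddot\sigma_\tau\|_1\le C\Big(\frac{\omega(m)}{m^2}+\Lambda_r\frac{\omega(m)}m+\Lambda_r^2\Big).$$
So (9) is at most $Ct^2\{r^{k-1}\omega(m)/m+r^k\Lambda_r^2\}$ in absolute value. Finally, $r^k\Lambda_r^2=C_0^2\,r^{k/k_c-2}$. ∎

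**Lemma 3.** For $t\le t_*$,
$$|\mathbb P(E_t-E_{t,\lambda})|\le C\lambda^{1+k}+C\min\{t\omega(\lambda),\ t^2+\Omega(t)\},\qquad \mathbb PJ_t\le C\{\lambda^{1+k}+t\omega(t)\}.$$

*Proof.* Take $r=\lambda$ in the definitions of $S_\tau$ and $T$.

[Step 1] We claim that
$$Q_th(x)-C\lambda^{1+k}\le u_{t,\lambda}(x)\le h(T(x))-tF^*\Big(\frac{T(x)-x}t\Big)+C\lambda^{1+k}.\tag{10}$$
The conjugate $F_\lambda^*$ is finite and superlinear, so $y\mapsto h_\lambda(y)-tF_\lambda^*((y-x)/t)$ has a maximizer. There $\nabla h_\lambda(y)\in\partial F_\lambda^*((y-x)/t)$. This means $(y-x)/t=b_\lambda(y)$, that is, $y=T(x)$. By Fenchel's equality, the maximum is $u_{t,\lambda}(x)$.

The left inequality now follows from $F_\lambda^*\le F^*$ and the bound on $h-h_\lambda$. For the right one, $v=(T(x)-x)/t$ is bounded, so the supremum defining $F^*(v)$ is attained in a fixed bounded set. Thus $F_\lambda^*(v)\ge F^*(v)-C\lambda^{k(1+\theta)}$, which proves (10). In particular, $|Q_th-u_{t,\lambda}|\le C\lambda^{1+k}$.

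[Step 2] Let $f=F(\nabla h)$, which is bounded and $k$-Hölder, and let $f_r=f*\kappa_r$. Apply (3) with $\xi=\nabla h_\lambda(x)$ and $w=\nabla h(x-y)-\xi$, and integrate against $\kappa_\lambda(y)$. The linear term vanishes and $|w|\le C\lambda^k$. Together with the bound on $F_\lambda-F$, this gives the commutator estimate
$$|f_\lambda-F_\lambda(\nabla h_\lambda)|\le C\lambda^{k(1+\theta)}.$$
It remains to bound $t\,\mathbb P(f-f_\lambda)=t\int f\,d(\mathbb P-\rho_\lambda)$. By (4), it is at most $Ct\omega(\lambda)$ in absolute value.

For the other bound, write
$$f=(f-f_t)+f_1-\int_t^1g_r\,dr,\qquad g_r=\partial_rf_r,\quad|g_r|\le Cr^{k-1},\quad|\nabla g_r|\le Cr^{k-2}.$$
Against $\mathbb P-\rho_\lambda$, the first two terms contribute at most $Ct^k\omega(\lambda)$ and $C\lambda$. For the third,
$$\Big|\int g_r\,d(\mathbb P-\rho_\lambda)\Big|=\Big|\int(g_r-g_r*\kappa_\lambda)\,d(\mathbb P-\rho_r)+\int g_r(\rho_r-\rho_r*\kappa_\lambda)\Big|\le C\lambda r^{k-2}\omega(r).$$
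We have $\lambda\le Ct$, and $\omega$ is nondecreasing and subadditive. Since
$$\Omega(t)=k^{-1}t^{1+k}\omega(t)+t^2\int_t^1r^{k-2}\omega(r)\,dr,$$
the first assertion follows.

[Step 3] By (10), $J_t(x)\le C\lambda^{1+k}$ if $T(x)\in\mathcal Z$. By (2), $J_t(x)\le Ct$ in any case. As $\mathbb P(\mathcal Z^c)=0$, (4) and (5) give
$$\mathbb P\{T\notin\mathcal Z\}\le\omega(t)+2^d\int_{\mathcal Z^c}\rho_t\circ S_t\le C\omega(t).$$
This proves the second assertion. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

For $t\le t_*$, decompose
$$\mathbb PE_t=\mathbb P(E_t-E_{t,\lambda})-\int_\lambda^1\mathbb P\,\partial_rE_{t,r}\,dr+\mathbb PE_{t,1}.\tag{11}$$
Each of $t^2$, $\lambda^{1+k}$ and $t^2\int_\lambda^1r^{k/k_c-2}dr$ is at most $C\Psi(t)$. For $k<k_c$, this uses $t^2\lambda^{k/k_c-1}=\lambda^{1+k}/(2C_0)^2$. Lemmas 2 and 3 therefore give
$$|\mathbb PE_t|\le C\{\Psi(t)+\Omega(t)\}.\tag{12}$$
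Lemma 3 and (2) give $\mathbb PJ_t\le C\{\Psi(t)+t(\omega(t)\wedge\pi_{\mathbb P}(Ct))\}$.

Now $s_0\le C_\nabla^{1-q}$. For $t\le t_*\wedge qs_0\alpha$, each of $\Psi(t)$, $\Omega(t)$ and $\omega(t)$ is at most a constant times its value at $\alpha$. Lemma 1(i) proves the bound when $qs_0\alpha\le t_*$. Otherwise $\alpha$ is bounded below, and $|\Delta_\alpha|\le L\alpha$ suffices. For regular $\mathbb P$, we have $\Omega(\alpha)\le B\alpha^2/k$ and $\alpha\omega(\alpha)\le B\alpha^2$. This proves Theorem 1.

In Corollary 2, $\omega(r)\le2\wedge(Cr/\beta)$, so
$$\Omega(\alpha)\le C\alpha^2\int_0^1\frac{r^{k-1}}{r\vee\beta}\,dr\le C\alpha^2\beta^{k-1}.$$
The boundary term vanishes unless $\alpha$ is bounded below, in which case it is at most $C\Psi(\alpha)$. ∎

### A.4 Proof of Theorem 2

With probability tending to one, $G(\mathbb P_n,h)\ge C_\nabla/2$. By Lemma 1(i), it suffices to bound $\mathbb P_nJ_t$ and $|\mathbb P_nE_t|$ uniformly over $t\le C\alpha_n$. By (2), the supremum of the first has expectation $O(\alpha_n^2)$. By (12), $|\mathbb PE_t|\le C\Psi(\alpha_n)$.

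The map $t\mapsto Q_th(x)$ is locally Lipschitz on $(0,\infty)$ and tends to $h(x)$ as $t\to0$. Where it is differentiable, its derivative is $\|v\|^p/q$, with $v=(y-x)/t$ for a maximizer $y$. Since $\nabla h(y)\in\partial F^*(v)$, this derivative equals $F(\nabla h(y))$. Hence $|\partial_tE_t|\le Ct^k$, and
$$\mathbb E\sup_{t\le C\alpha_n}|(\mathbb P_n-\mathbb P)E_t|\le\int_0^{C\alpha_n}\mathbb E|(\mathbb P_n-\mathbb P)\partial_tE_t|\,dt\le C\alpha_n^{1+k}n^{-1/2}.\qquad∎$$

### A.5 Proof of Theorem 3

By (2), $\mathbb PJ_t=0$ for small $t$.

[Step 1] For (a), $k_c<k<1$ implies $\theta>0$. Thus $\lambda=o(t)$ and $\lambda^{1+k}=o(t^2)$. Fix $r$. Lemma 3, Lemma 2 integrated over $[\lambda,r]$, and (8) give
$$\limsup_{t\to0}\big|2t^{-2}\,\mathbb PE_t-\mathbb P(b_r^\top D^2h_r\,b_r)\big|\le C(r^{k/k_c-1}+r^k).$$
The right side tends to zero with $r$. So $2t^{-2}\mathbb PE_t$ has a finite limit as $t\to0$, and $\mathbb P(b_r^\top D^2h_rb_r)$ has the same limit as $r\to0$. Lemma 1(ii) proves (a).

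[Step 2] For (b), the increments of $\nabla h$ over distance $\delta$ are at most $C\sum_j4^{-j/3}(1\wedge4^j\delta)\le C\delta^{1/3}$. The gradient is bounded, and $\partial_1h\ge5-2\sum_j4^{-j/3}>1$.

We refine Lemma 2 with $k=1/3$ and $\theta=1$. Here $b_r=\nabla h_r$, and $\psi_r$ is constant in space, so it drops out of (7). Let $\Sigma$ denote the sum of the principal $2\times2$ minors of a matrix. Then
$$\partial_\tau^2\det(I-\tau D^2h_r)=2\Sigma(D^2h_r)+O(t\Lambda_r^3).$$
By regularity, the terms of $\ddot\sigma_\tau$ that contain derivatives of $\rho_m$ have $L^1$ norm $O(1/r)$. By (5), $\|\rho_m\circ S_\tau-\mathbb P\|_1\le Cm$. So (9) and Step 1 of Lemma 2 give
$$t^{-2}\,\mathbb P\,\partial_rE_{t,r}=K(r)+O\big(r^{-2/3}+tr^{-5/3}+m/r\big),\qquad K(r)=\mathbb P\big(\phi_r\,\Sigma(D^2h_r)\big).$$
Since $\lambda\asymp t^{3/2}$, the error term has a bounded integral over $[\lambda,1]$. By (11) and Lemma 3,
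$$\mathbb PE_t=-t^2\int_\lambda^1K(r)\,dr+O(t^2).\tag{13}$$

[Step 3] Let $N_j=4^j$, $\mathcal V=\{e_1,e_2,e_1+e_2\}$ and $\hat\kappa(\zeta)=\int\kappa(y)\cos(\zeta\cdot y)\,dy$. Then
$$h_r(z)=5z_1+\sum_{j\ge1}\sum_{\nu\in\mathcal V}N_j^{-4/3}\,\hat\kappa(rN_j\nu)\cos(N_j\nu\cdot z).$$
Put $W(s)=s^{2/3}\wedge s^{-2/3}$, so that $\sum_jW(rN_j)\le C$. The function $\hat\kappa$ is Schwartz and $\nabla\hat\kappa(0)=0$. Hence the level-$j$ Fourier coefficients of $\phi_r$ are $O(r^{1/3}W(rN_j))$, and those of $D^2h_r$ are $O(r^{-2/3}W(rN_j))$. Expand $K(r)$ as an absolutely convergent sum over triples of frequencies, with levels $j_1\ge j_2\ge j_3$.

If the total frequency $\zeta$ is nonzero, then $|\zeta|\ge N_{j_3}$ and
$$\Big|\int e^{i\zeta\cdot z}\,d\mathbb P\Big|\le\tfrac12\,\omega(\pi/|\zeta|)\le C/N_{j_3}.$$
These terms contribute at most $Cr^{-1}\sum_jW(rN_j)/N_j\le Cr^{-1/3}$, which is integrable on $(0,1)$.

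Suppose the total frequency is zero. A level-$j$ frequency has supremum norm $N_j$, so $N_{j_1}\le N_{j_2}+N_{j_3}$, which forces $j_1=j_2$. The third frequency is then a nonzero element of $N_{j_1}\mathbb Z^d$, so $j_3=j_1$.

To compute the contribution of one level, let $c_1,c_2,c_3$ be its three cosines and let $g=N_j^{-4/3}\sum_ia_ic_i$. Then
$$\Sigma(D^2g)=N_j^{4/3}(a_1a_2c_1c_2+a_1a_3c_1c_3+a_2a_3c_2c_3).$$
The periodic mean of $c_1c_2c_3$ is $1/4$, and that of $c_i^2c_l$ is $0$. So $\partial_rg\cdot\Sigma(D^2g)$ has mean $\frac14\partial_r(a_1a_2a_3)$. With $A(s)=\prod_{\nu\in\mathcal V}\hat\kappa(s\nu)$, we conclude that
$$-\int_\lambda^1K=\frac14\sum_{j\ge1}\{A(\lambda N_j)-A(N_j)\}+O(1)=\frac14\log_4\frac1\lambda+O(1).$$
The last step uses $A(s)=1+O(s^2)$ near zero and the rapid decay of $A$ at infinity. By (13), $\mathbb PE_t=\frac38t^2\log_4(1/t)+O(t^2)$. Lemma 1(ii) with $s_0=1/G$ proves (b). ∎

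### A.6 Proofs of Theorem 4, Proposition 1 and Corollary 1

*Proof of Theorem 4.* [Step 1] Let $k\le k_c$, and take $\xi_0,w$ from Definition 1. By (4), a regular distribution has a density, so there are two disjoint closed balls $U,U'$ of positive mass. Choose a smooth compactly supported $h_0$ with $\nabla h_0=\xi_0$ on $U$ and $\nabla h_0\ne0$ on $U'$.

For small $\delta$, let $g(z)=\delta^{1+k}\sin(w\cdot z/\delta)$. The losses $h_0$ and $h_0\pm g$ lie in $\mathcal G_k(\mathbb P)$ with constants independent of $\delta$. We use convexity of $F$ outside $U$, exactness on $U$, and the Riemann–Lebesgue lemma to get
$$\mathbb P\{F(\nabla h_0+\nabla g)+F(\nabla h_0-\nabla g)-2F(\nabla h_0)\}\ge c\,\delta^{k(1+\theta)}\int_U\cos^2\frac{w\cdot z}\delta\,d\mathbb P\ge c'\delta^{k(1+\theta)}.$$
For one of the signs, $\tilde h=h_0\pm g$ therefore satisfies $G(\mathbb P,\tilde h)\ge G(\mathbb P,h_0)+c''\delta^{k(1+\theta)}$.

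Choose $\delta$ so that $c''\alpha\,\delta^{k(1+\theta)}=4\delta^{1+k}$. Then $\delta^{1+k}\asymp\alpha^\gamma$. Put $h_1=\tilde h-2\delta^{1+k}$, so that pointwise
$$h_0-3\delta^{1+k}\le h_1\le h_0-\delta^{1+k}.$$
Passing from $h_0$ to $h_1$ thus lowers $R^{\rm worst}_\alpha$ by at least $\delta^{1+k}$ and raises $R^{\rm grad}_\alpha$ by at least $\delta^{1+k}$.

[Step 2] Let $k>k_c$. Take a smooth compactly supported $h_0$ equal to $|z|^2/2$ on $\mathcal Z$, and let $\tilde h(z)=z_1$. As $\theta>0$, $F$ is continuously differentiable. Hence $\Phi(h_0)=\mathbb P|\nabla F|^2>0$, while $\Phi(\tilde h)=0$. By Theorem 3(a),
$$\delta:=\Delta_\alpha(\mathbb P,h_0)-\Delta_\alpha(\mathbb P,\tilde h)\ge c\alpha^2 .$$
Let $h_1$ be $\tilde h$ plus the constant for which $R_\alpha^{\rm grad}(\mathbb P,h_1)=R_\alpha^{\rm grad}(\mathbb P,h_0)+\delta/2$. Then $R_\alpha^{\rm worst}(\mathbb P,h_1)=R_\alpha^{\rm worst}(\mathbb P,h_0)-\delta/2$. ∎

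*Proof of Proposition 1.* Fix a smooth density $\rho$ with compact support in $\mathcal Z$, and write $v=z_1/\alpha$. Let $\mathbb P$ have density proportional to $\rho\,(1+\alpha^s\sin v)$. The normalizing constant tends to one. For $r\le1$ we have $\omega(r)\le C\{r+\alpha^s(1\wedge r/\alpha)\}\le Cr^s$, and $\omega\le2$ always.

Take $h=z_1+\alpha^{1+k}\sin v$ and $t=\alpha/G(\mathbb P,h)$, so that $\tau=t/\alpha\to1$. The oscillating part of $h$ is $\alpha^k$-Lipschitz. Substituting $y=z+te_1+y'$ in $Q_th(z)$ therefore gives
$$E_t=\alpha^{1+k}\{\sin(v+\tau)-\sin v-\tau\cos v\}+O(\alpha^{1+2k}).$$
By the Riemann–Lebesgue lemma, $\int\rho\,E_t\sin v=\alpha^{1+k}\{(\cos1-1)/2+o(1)\}$. By (12) applied to $\rho$, we have $\int\rho E_t=O(\Psi(\alpha))=o(\alpha^{1+k+s})$. Hence $\mathbb PE_t\le-c\alpha^{1+k+s}$, and Lemma 1(i) applies. ∎

*Proof of Corollary 1.* Let $1<a<\infty$, with conjugate exponent $a^*$. The map $\nabla F$ is positively homogeneous of degree $q-1$, and it is $(1\wedge(a^*-1))$-Hölder on annuli. So it is $\theta$-Hölder on bounded sets, with $\theta=\min\{1,q-1,a^*-1\}=1/(M-1)$.

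This value is exact. Take $(\xi_0,w)=(e_1,e_1)$, $(0,e_1)$ or $(e_1,e_2)$, according as the minimum is $1$, $q-1$ or $a^*-1$. For $a=\infty$, the pair $(e_1,e_2)$ shows that $\theta=0$ is exact. For $a=1$, the pair $(e_1+e_2,\,e_1-e_2)$ does. Theorems 1 and 4 now give the table. ∎

### A.7 Proof of Theorem 6

[Step 1] The excess worst-case risk is at most $2\sup_h|R^{\rm grad}_\alpha(\mathbb P_n',h)-R^{\rm worst}_\alpha(\mathbb P,h)|$. By Minkowski's inequality, replacing $\mathbb P_n'$ by $\mathbb P_n$ changes $R^{\rm grad}_\alpha$ by at most $L\beta+C_{\rm H}\alpha\beta^k$. By Theorem 1, replacing $R_\alpha^{\rm worst}(\mathbb P,h)$ by $R_\alpha^{\rm grad}(\mathbb P,h)$ costs at most $C\Psi(\alpha)$. The inequality $|x^q-y^q|\ge y^{q-1}|x-y|$ for $x,y\ge0$ gives
$$|G(\mathbb P_n,h)-G(\mathbb P,h)|\le qC_\nabla^{1-q}\,|(\mathbb P_n-\mathbb P)F(\nabla h)|.$$
By symmetrization, it remains to prove
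$$\mathfrak R_n(\{F(\nabla h):h\in\mathcal H\})\le C\,\mathfrak R_n(\mathcal H)^{k/(1+k)}.\tag{14}$$
The left side is bounded, so we may assume $\mathfrak R_n(\mathcal H)\le1$.

[Step 2] Let $\rho$ be the density of $\mathbb P$. For $\tau\in(0,1]$, put
$$A=\{z:\ \rho(z)\le2\rho(z+\tau e_j)\text{ for all }j\}.$$
Where the $j$-th inequality fails, $\rho(z)\le2|\rho(z)-\rho(z+\tau e_j)|$. Hence $\mathbb P(A^c)\le2dB\tau$. Let $\nabla^\tau h$ have coordinates $\{h(\cdot+\tau e_j)-h\}/\tau$. Then
$$|F(\nabla h)-F(\mathbf 1_A\nabla^\tau h)|\le C(\tau^k+\mathbf 1_{A^c}).$$

Maurer (2016) shows that, for a $K$-Lipschitz function $\varphi$ on Euclidean $\mathbb R^d$ and a class of $\mathbb R^d$-valued functions $f$,
$$\mathbb E\sup_f\sum_i\epsilon_i\varphi(f(Z_i))\le\sqrt2K\,\mathbb E\sup_f\sum_{i,j}\epsilon_{ij}f_j(Z_i).$$
The vectors $\mathbf 1_A\nabla^\tau h$ lie in a fixed ball, on which $F$ is Lipschitz. We apply the inequality to Lipschitz extensions of $\pm F$ from that ball, after adding the zero function to the class. The left side of (14) is then at most
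$$C\tau^k+\frac C\tau\sum_{y\in\{0,\tau e_1,\dots,\tau e_d\}}\mathfrak R_n\big(\{\mathbf 1_A\,h(\cdot+y):h\in\mathcal H\}\big).\tag{15}$$

[Step 3] For a measure $\mu$ of mass at most one, let $\mathfrak r(\mu)$ be the Rademacher complexity of $\mathcal H$ under $n$ draws from $\mu$. The missing mass is placed on an extra point where every loss is zero.

Splitting the draws into two groups by fair coins gives $\mathfrak r(\mu)\le2\mathfrak r(\mu/2)$. If $\mu/2\le\mathbb P$, a sample from $\mu/2$ is obtained by randomly deleting points of a sample from $\mathbb P$. By Jensen's inequality over the deleted signs, deletion cannot increase the complexity. Thus $\mu\le2\mathbb P$ implies $\mathfrak r(\mu)\le2\mathfrak R_n(\mathcal H)$.

Each summand in (15) equals $\mathfrak r(\mu)$ for the measure with density $(\rho\mathbf 1_A)(\cdot-y)$. By the definition of $A$, this density is at most $2\rho$. So (15) is at most $C\{\tau^k+\mathfrak R_n(\mathcal H)/\tau\}$. Optimizing over $\tau\in(0,1]$ proves (14). ∎
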